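# How Much Independence Does Linear Speedup Need?

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider $M$ agents, each with $R$ samples, who seek the root of the average of their nonlinear operators on $\mathbb R^d$. Mutually independent agents can reach mean-squared error $\tilde{\mathcal O}(1/(MR))$ in any dimension. We determine what is achievable when only every $q$ of them are independent. Among algorithms that evaluate the noisy operators polynomially often, the minimax error is $(1+\min\{d,M\}/q)/(MR)$ up to logarithmic factors. This holds for identical agents in every dimension, and for heterogeneous agents when $d\le M$. Linear speedup therefore requires, and is ensured by, independence of order about $\min\{d,M\}$. A dithered form of `DisSACC` attains the rate in logarithmically many rounds. For pairwise independence and sufficiently many agents, the loss of a factor $d$ persists even with access to all raw data and unlimited computation.**

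## I. Introduction

In distributed stochastic approximation (SA), agent $i\in[M]$ holds $R$ observations $o_{i,1},\dots,o_{i,R}$. Each gives an unbiased estimate $G_i(\cdot,o_{i,r})$ of an operator $\bar G_i:\mathbb R^d\to\mathbb R^d$. The task is:

$$\boxed{\text{Estimate the root }\theta^\star\text{ of }\bar G:=\frac1M\sum_{i\in[M]}\bar G_i.}\tag{1}$$

Zhu, Mitra and Heath [1] solve (1) with `DisSACC`, which takes one minibatch step per communication round. Their bound on the mean-squared error (MSE) is $\tilde{\mathcal O}(1/(MR))$, an $M$-fold speedup with no dependence on $d$.

The independence assumption stated in [1] concerns only *pairs* of agents. This suffices to divide the variance by $M$ at any fixed $\theta$. An iterate, however, depends on all agents at once, and treating the next minibatch as fresh uses mutual independence. Between these two conditions lies a whole scale, so we ask: *If every $q$ agents are independent, what speedup is possible?*

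Our **contribution** is the answer. Up to logarithmic factors, and in the settings of Corollary 1, the optimal speedup is

$$\min\big\{M,\ q\cdot\max\{1,M/d\}\big\}.\tag{2}$$

For the upper bound, we show that a small Gaussian perturbation at the server makes the whole trajectory nearly indistinguishable from one generated by mutually independent agents. For the lower bound, we construct exactly $q$-wise independent agents whose noise erases the signal at every point an algorithm is likely to query.

**Related Works.** We know of no published result that determines how the error in (1) depends on $q$ and $d$.

*Linear speedup.* Speedups are known for contractive SA [2], heterogeneous linear SA [3], and heterogeneous nonlinear SA [1], [4]. These works do not study the order of independence. The pairwise formulation also appears in [4].

*Perturbation and bounded independence.* Adding noise to protect data from adaptive queries is standard in adaptive data analysis [5], [6]. The closest algorithmic work is [7], which perturbs iterates in order to reuse samples. Fourier expansion followed by moment matching is used in [8]. In [9], [10], bounded independence is combined with rerandomization of the inputs, which our server cannot perform. We apply the Fourier argument to the square root of a transition density, which removes its dependence on dimension.

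*Lower-bound tools.* We borrow soft covering from [11], the correction of approximate to exact $q$-wise independence from [12], the use of exponentially many hidden directions from [13], and exchangeable pairs from [14].

## II. Problem Formulation

Write $N=MR$. Norms are Euclidean, and $c,C$ denote positive universal constants. Our first two assumptions are those of [1], with $L,\mu,\sigma$ known.

**Assumption 1** (Lipschitzness). *Each $\bar G_i$ is $L$-Lipschitz, and $\|G_i(\theta,o)\|\le L(\|\theta\|+\sigma)$ for all $\theta,o$.*

**Assumption 2** (1-point strong monotonicity). *We have $\|\theta^\star\|\le\sigma$ and $\langle\theta-\theta^\star,\bar G(\theta)\rangle\le-\mu\|\theta-\theta^\star\|^2$ for all $\theta$.*

**Assumption 3** ($q$-wise independence). *Each agent's observations are I.I.D. The observation sequences of any $q$ agents are mutually independent, where $2\le q\le M$.*

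Agents are *identical* if they share the map $G_i$ and the law of one observation.

A *$Q$-query algorithm* accesses the problem only through at most $Q$ evaluations $G_i(\theta,o_{i,r})$, at adaptively chosen triples $(i,r,\theta)$. It may be randomized and may reuse samples. Its communication and other computation are unrestricted.

Set $\kappa=L/\mu$, $p=\kappa^{-2}$ and $\alpha=\mu/L^2$. Expanding the square gives

$$\|\theta+\alpha\bar G(\theta)-\theta^\star\|^2\le(1-p)\|\theta-\theta^\star\|^2.\tag{3}$$

## III. Algorithm

**Motivation.** Pairwise independence allows the next sample of agent 3 to be the XOR of earlier samples of agents 1 and 2. The iterate can therefore carry information about samples that have not yet been used.

**Core Idea.** The server limits this information by adding Gaussian noise, or *dither*, to each update. The more independent the agents are, the less dither is needed.

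---

**Algorithm 1** `Dithered DisSACC`

Start from $\theta_0=0$. In round $t=0,\dots,T-1$:

1. Each agent sends the mean of $G_i(\theta_t,\cdot)$ over its current batch.
2. The server averages these messages to obtain $\hat G_t(\theta_t)$.
3. It draws $Z_t\sim\mathcal N(0,I_d)$ and broadcasts
$$\theta_{t+1}=\Pi_{B_t}\big(\theta_t+\alpha\hat G_t(\theta_t)+\eta_tZ_t\big),$$
where $\Pi_{B_t}$ is the projection onto a ball $B_t$.

---

*Constant schedule.* Take $T=\lceil\kappa^2\log N\rceil$ disjoint batches of size $H=\lfloor R/T\rfloor$, and let $B_t=B(0,\sigma)$. For a large universal constant $C_0$, set

$$\beta=\frac{q}{C_0T\log N},\qquad \eta_t^2=\eta^2=\frac{16p\sigma^2}{\beta MH}.$$

*Shrinking schedule.* Every batch contains all $R$ samples. Run $S=\lceil\log_4N\rceil$ stages of $T_0=\lceil5\kappa^2\rceil$ rounds each. In stage $s=0,\dots,S-1$, the ball is centered at the first iterate of the stage and has radius $r_s=2^{-s}\sigma$. The dither variance is $\eta_t^2=pr_s^2/(32d')$, where $d'=d+\log N$.

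## IV. Main Results and Discussion

**Theorem 1** (Upper Bounds). *Let Assumptions 1–3 hold.*

*(a) Use the constant schedule, and suppose $R\ge T$ and $\beta\ge1$. The law of $(\theta_0,\dots,\theta_T)$ is within total variation $1/N$ of its law under mutually independent agents. Moreover,*

$$\mathbb E\|\theta_T-\theta^\star\|^2\le\frac{C\sigma^2T}{N}\Big(1+\frac{dT\log N}{q}\Big).$$

*(b) For every $q\ge2$, the shrinking schedule gives*

$$\mathbb E\|\theta_T-\theta^\star\|^2\le\frac{C\kappa^2\sigma^2(d+\log N)\log N}{N}.$$

The remaining statements fix $L=2$, $\mu=1/2$ and $\sigma=2$.

**Theorem 2** (Lower Bound). *For all $d,M,R,q,Q$ and every $Q$-query algorithm, some instance with identical agents satisfies Assumptions 1–3 and forces*

$$\mathbb E\|\hat\theta-\theta^\star\|^2\ge\frac cN\Big(1+\frac{\min\{d,M\}}{q\log^2(dNQ)}\Big).$$

**Corollary 1** (Optimal Speedup). *Suppose $R\ge\lceil16\log N\rceil$ and $CN\log N\le Q\le(dN)^{\mathcal O(1)}$. Up to powers of $\log(dN)$, the minimax MSE of $Q$-query algorithms is*

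$$\frac1{MR}\Big(1+\frac{\min\{d,M\}}q\Big).$$

*This holds for identical agents and every $d$, and for heterogeneous agents when $d\le M$.*

**Theorem 3** (Unrestricted Estimators). *Let $q=2$, $d\ge C$, $M\ge d^{80\lceil\log d\rceil}$ and $R\ge1$. Consider any estimator that knows the maps $G_i$ and sees all raw observations. Some instance with identical agents satisfies Assumptions 1–3 and forces*

$$\mathbb E\|\hat\theta-\theta^\star\|^2\ge\frac{c\,d}{N\log^3d}.$$

These results have three consequences.

- *A Threshold for Linear Speedup.* Up to logarithms, the full speedup is available exactly when $q\gtrsim\min\{d,M\}$. In a large network, the required order of independence is set by the number of parameters.

- *Pairwise Independence Can Be Useless.* If $q=2$ and $d\ge M$, collaboration gains at most logarithmic factors over one agent. The dimension-free guarantee of [1] thus needs its independence assumption strengthened. Its proof is valid for mutually independent agents.

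- *Communication Stays Logarithmic.* Both schedules use $\mathcal O(\kappa^2\log N)$ rounds, with one vector per agent per round. The lower bounds allow unlimited communication.

**Remark.** *For heterogeneous agents with $d>M$, our bounds can differ by a factor $d/M$. We remove the query limit only in the regime of Theorem 3. Our hard instances also use the fact that Assumption 1 bounds the Lipschitz constant of the mean operator alone. We claim no lower bound for uniformly Lipschitz sample operators, such as those of TD learning.*

## V. Analysis

We first prove three facts, one for each theorem. Let $\chi$ be the square root of the $\mathcal N(0,I_d)$ density.

**Fact 1** (Polynomial Approximation). *Let $\zeta=\sqrt{\beta/n}\sum_{j=1}^n\xi_j$, where $\beta\ge1$ and the $\xi_j$ are independent centered vectors of norm at most 1. Let $0<\epsilon\le1/2$ and $k=\lceil C\beta\log(1/\epsilon)\rceil$. There are functions $A(y,z)$ and $e(z)$, polynomial in $z$ of degrees at most $k$ and $2k$, such that*

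$$\int|\chi(y-z)-A(y,z)|^2dy\le e(z)\quad\text{for all }z,\qquad \mathbb Ee(\zeta)\le\epsilon^2.$$

*Proof.* The unitary Fourier transform of $\chi(\cdot-z)$ is $\hat\chi(\omega)e^{-\mathrm i\langle\omega,z\rangle}$, and $|\hat\chi|^2$ is the density of $\omega\sim\mathcal N(0,I/4)$.

Put $m_j(\omega)=\mathbb E_{\xi_j}\exp(\langle\omega,\xi_j\rangle^2)$. Then $\mathbb E_\omega m_j\le\sqrt2$. Hence the set $\Omega=\{\omega:\frac1n\sum_jm_j(\omega)\le3/\epsilon^2\}$ satisfies $\mathbb P(\Omega^c)\le\epsilon^2/2$.

By Jensen's inequality, the squared sub-Gaussian norm of $\langle\omega,\xi_j\rangle$ is at most $1+\log_2m_j(\omega)$. For $\omega\in\Omega$, concavity bounds the average of these quantities by $\mathcal O(\log(1/\epsilon))$. Therefore

$$\mathbb E\langle\omega,\zeta\rangle^{2k}\le\big(C'k\beta\log(1/\epsilon)\big)^k\qquad(\omega\in\Omega).$$

Let $A(\cdot,z)$ have Fourier transform $\hat\chi\,\mathbf 1_\Omega\sum_{r<k}(-\mathrm i\langle\omega,z\rangle)^r/r!$. Plancherel's identity and Taylor's theorem give the first claim, with

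$$e(z)=\mathbb P(\Omega^c)+\mathbb E_\omega\big[\mathbf 1_\Omega\langle\omega,z\rangle^{2k}\big]/k!^2.$$

The second follows from $k!\ge(k/\mathrm e)^k$ when $C$ is large. □

**Fact 2** (Planting). *Let $X=(X_1,\dots,X_M)$ have a product law $\nu$ with full support on a finite set $\mathcal X^M$. Let $V$ be jointly distributed with $X$. Define*

$$\mathcal L_A(x,v)=\frac{\mathbb P(X_A=x_A\mid V=v)}{\mathbb P(X_A=x_A)},$$

*and suppose $\mathbb E\mathcal L_A(X,V)\le\Xi$ for every $q$-element set $A\subseteq[M]$. There is an integer $K=K(\Xi,M,q,|\mathcal X|)$ with*

$$\log K=\mathcal O(\log\Xi+q\log M+\log\log|\mathcal X|)$$

*for which the following holds. Draw a list $\mathbf V$ of $K$ independent copies of $V$, a uniform $J\in[K]$, and $\tilde X$ from the law of $X$ given $V=V_J$. Each list can be assigned a law $\nu_{\mathbf V}$ with exactly the same $q$-agent marginals as $\nu$, such that every $[0,1]$-valued $f$ satisfies*

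$$\mathbb E\int f(x,\mathbf V)\,\nu_{\mathbf V}(dx)\ge\tfrac12\big(\mathbb Ef(\tilde X,\mathbf V)-0.02\big).$$

*Proof.* Let $\Lambda=100M^q\Xi$ and $E=\{(x,v):\mathcal L_A(x,v)\le\Lambda\text{ for all }|A|=q\}$. By Markov's inequality, $(X,V)\in E$ with probability at least $0.99$. Define the measure

$$\nu_1(x)=\mathbb P\big(X=x,(X,V)\notin E\big)+\frac1K\sum_j\mathbb P(X=x\mid V=V_j)\mathbf 1_E(x,V_j).$$

For fixed $A$ and $x_A$, the ratio of the marginals of $\nu_1$ and $\nu$ has expectation 1. It is a constant plus an average of $K$ independent variables in $[0,\Lambda]$. Apply Hoeffding's inequality and a union bound over at most $(M|\mathcal X|)^q$ choices. For $K$ of the stated size, all these ratios are within $(3M)^{-q}$ of 1 with probability at least $0.99$. If this event fails, take $\nu_{\mathbf V}=\nu$.

Otherwise, write $h=d\nu_1/d\nu-1=\sum_{B\subseteq[M]}h_B$, where

$$h_B=\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}\mathbb E_\nu[h\mid X_{B'}].$$

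For $|B|\le q$ we have $|h_B|\le2^{|B|}(3M)^{-q}$. Thus $h_{\le q}=\sum_{|B|\le q}h_B$ satisfies $|h_{\le q}|\le1$. Take

$$\nu_{\mathbf V}=\tfrac12\nu_1+\tfrac12(1-h_{\le q})\nu.$$

This measure is nonnegative and has density $1+\frac12\sum_{|B|>q}h_B$. It is therefore a probability law with the required marginals. The inequality follows from $\nu_{\mathbf V}\ge\nu_1/2$. □

**Fact 3** (Prescribing a Gaussian Average). *Let $M\ge C$ and $\rho=M^{1/20}$. Let $W$ be a random vector in $\mathbb R^D$, with $D\le\rho$, $\|W\|\le\rho$ and $\mathbb EWW^\top\preceq I$. Let $P_W$ be the law of $(Z_i-\bar Z+W/\sqrt M)_{i\in[M]}$, where the $Z_i$ are fresh standard Gaussians with average $\bar Z$. Some law $P$ with pairwise independent $\mathcal N(0,I_D)$ components satisfies $P(\mathcal E)\ge P_W(\mathcal E)/12-1/M$ for every event $\mathcal E$.*

*Proof.* Let $W'$ equal $W$ or $-W$ with probability $1/4$ each. Otherwise let it equal $(2I-\mathbb EWW^\top)^{1/2}$ times a uniform sign vector. Then $W'$ is centered, has covariance $I$ and norm at most $\rho$, and $P_{W'}\ge P_W/4$.

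Put $t=\sqrt{2/M}$ and $z=(x_1+x_2)/\sqrt2$. By Bayes' rule, given $W'=w$, the density of the first two components relative to independent standard Gaussians is

$$(1-t^2)^{-D/2}\exp\frac{2t\langle w,z\rangle-t^2\|z\|^2-t^2\|w\|^2}{2(1-t^2)}.$$

For $x_1,x_2\in B:=B(0,\rho)$, this equals

$$1+t\langle w,z\rangle+\tfrac{t^2}2\big(\langle w,z\rangle^2+D-\|z\|^2-\|w\|^2\big)+\mathcal O(t^3\rho^6).$$

Its average over $W'$ is $1+\mathcal O(M^{-6/5})$.

Given $W'$, with or without two components in $B$, each remaining component is Gaussian with mean of norm at most 1 and covariance at most $I$. It leaves $B$ with probability at most $e^{-\rho^2/8}$.

Let $\gamma_B$ be the standard Gaussian conditioned on $B$. It follows that $P_1=P_{W'}(\cdot\mid B^M)$ has pair density $1+h$ relative to $\gamma_B^{\otimes2}$, where $h$ is symmetric and $\|h\|_\infty=\mathcal O(M^{-6/5})$.

We now cancel $h$. Let $g(x)=1-\int h(x,x')\gamma_B(dx')$. Choose a uniform maximum matching of the agents, so that each pair is matched with some probability $\pi\ge1/M$. Draw the matched pairs independently with density

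$$g\otimes g+(1-h-g\otimes g)/\pi,$$

and any leftover agent with density $g$. The displayed function is $1+\mathcal O(M^{-1/5})$ and has marginals $g$. The resulting law $P_2$ has pair density $1-h$.

Thus $(P_1+P_2)/2$ is pairwise independent with marginals $\gamma_B$. Independently replace each component, with probability $\mathbb P(Z_1\notin B)$, by a fresh Gaussian conditioned on $B^c$. The result is the required $P$, since it dominates $P_1/3$. □

### Proof of Theorem 1(a)

Put $\zeta_t=\alpha(\hat G_t(\theta_t)-\bar G(\theta_t))/\eta$ and $y_t=Z_t+\zeta_t$. Then $\theta_t$ is a deterministic function of $y_{<t}$. Given the data, $y=(y_t)_{t<T}$ has density $\Psi^2$, where $\Psi=\prod_t\chi_t$ and $\chi_t=\chi(y_t-\zeta_t)$.

On $B(0,\sigma)$, each sample's noise has norm at most $4L\sigma$. For fixed $y$ and mutually independent agents, $\zeta_t$ therefore has the form in Fact 1, with $n=MH$. Take $\epsilon=1/(4TN)$. Write $A_t$ and $e_t$ for the resulting functions, evaluated at $(y_t,\zeta_t)$ and $\zeta_t$. For large $C_0$ we have $2kT\le q$.

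With $\mathcal A=\prod_tA_t$, we have

$$\Psi-\mathcal A=\sum_tA_0\cdots A_{t-1}(\chi_t-A_t)\chi_{t+1}\cdots\chi_{T-1}.$$

Integrate out $y_{T-1},\dots,y_t$ in that order. The squared $L^2(dy\otimes\mathbb P)$ norm of term $t$ is then at most

$$\int\mathbb E\big[|A_0|^2\cdots|A_{t-1}|^2e_t\big]\,dy_{<t}.\tag{4}$$

For fixed $y$, the bracket is a polynomial of degree at most $2kT$ in the samples' noise vectors. Each monomial involves at most $q$ agents. Its expectation is therefore the same as under mutual independence, where it factorizes over the disjoint batches.

Under mutual independence, Fact 1 gives $\mathbb Ee_t\le\epsilon^2$ and $\int\mathbb E|A_s|^2dy_s\le(1+\epsilon)^2$. So (4) is at most $\epsilon^2(1+\epsilon)^{2t}$, and

$$\|\Psi-\mathcal A\|_{L^2(dy\otimes\mathbb P)}\le(1+\epsilon)^T-1\le2\epsilon T.$$

The density of $y$ is $f=\mathbb E\Psi^2$. By the reverse triangle inequality, $\sqrt f$ is within $2\epsilon T$ of $(\mathbb E|\mathcal A|^2)^{1/2}$ in $L^2(dy)$. This last function is the same for every $q$-wise independent coupling of the agents. If $f^\circ$ is the density under mutual independence, then

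$$\mathrm{TV}(f,f^\circ)\le\|\sqrt f-\sqrt{f^\circ}\|_2\le4\epsilon T=1/N.$$

Under mutual independence, (3) and $\alpha^2L^2=p$ give

$$\mathbb E\|\theta_{t+1}-\theta^\star\|^2\le(1-p)\mathbb E\|\theta_t-\theta^\star\|^2+\frac{16p\sigma^2}{MH}+d\eta^2.\tag{5}$$

The final MSE is thus at most $\sigma^2/N+16\sigma^2(1+d/\beta)/(MH)$. Changing the coupling adds at most $4\sigma^2/N$. □

### Proof of Theorem 1(b)

All iterates have norm at most $2\sigma$. At any fixed such point, pairwise independence gives $\mathbb E\|\hat G_t(\theta)-\bar G(\theta)\|^2\le9L^2\sigma^2/N$.

Let $\mathbb P^\circ$ describe the run that uses $\bar G$ in place of $\hat G_t$. Its iterates are independent of the data. Consider the joint law of the data and the points before projection, through stage $s$. The chain rule gives

$$\mathrm{KL}_s(\mathbb P^\circ\|\mathbb P)=\sum_t\frac{\alpha^2\mathbb E^\circ\|\hat G_t(\theta_t)-\bar G(\theta_t)\|^2}{2\eta_t^2}\le\frac{192T_0\sigma^2d'}{Nr_s^2}.\tag{6}$$

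Let $F_s$ be the event that stage $s$ is the first to end farther than half its radius from $\theta^\star$. Under $\mathbb P^\circ$, condition on a history with no earlier failure, so that the current ball contains $\theta^\star$.

Put $\gamma=8d'/r_s^2=p/(4\eta_t^2)$. For any $v$,

$$\mathbb Ee^{\gamma\|v+\eta_tZ_t\|^2}=(1-p/2)^{-d/2}e^{\gamma\|v\|^2/(1-p/2)}.$$

Let $m_j=\log\mathbb E^\circ e^{\gamma\|\theta-\theta^\star\|^2}$ after $j$ rounds of the stage. By (3) and Jensen's inequality, $m_{j+1}\le dp/2+(1-p/2)m_j$. Since $m_0\le8d'$, we obtain $m_{T_0}\le d+d'$. Markov's inequality gives $\mathbb P^\circ(F_s)\le e^{d-d'}=1/N$.

Squared Hellinger distance is at most KL divergence, so $\mathbb P(F_s)\le2/N+2\mathrm{KL}_s$. On $F_s$, the final error is at most $r_s+\sum_{j\ge s}r_j\le3r_s$. If no stage fails, it is at most $\sigma/\sqrt N$. Summing $9r_s^2\mathbb P(F_s)$ with (6) proves the bound. □

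### Proof of Theorem 2

The bound $c/N$ is the classical one for a Bernoulli mean, with $G(\theta,o)=o-\theta$. Set

$$\ell=\log(dNQ),\qquad\delta^2=\frac{c_1\min\{d,M\}}{q\ell^2N},\qquad\rho^2=2\delta^2\log(200QN),$$

where $c_1$ is a small constant. We may assume $\delta^2\ge1/N$. Then $q\le M/2$, the dimension $n=d-1$ exceeds any prescribed constant, and $\delta\le\rho\le1/32$.

**Step 1: The observations.** Draw $u$ uniformly from $(-n^{-1/2},n^{-1/2})^n$, and draw an independent uniform sign $w$. Given $(u,w)$, an observation has independent components, in two groups.

Its *finite part* consists of:

- a vector $v\in\{\pm n^{-1/2}\}^n$ with independent coordinates and mean $u$;
- a uniform label $a\in[100N^2]$;
- a uniform sign $s$.

Its *auxiliary part* consists of:

- a Bernoulli($\delta$) variable $U$;
- a continuous centered Gaussian field $F$ on $\mathbb R^n$ with covariance $\exp(-\|z-z'\|^2/(2\delta^2))$;
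- a uniformly shifted grid of cubes of side $\delta/\sqrt n$;
- an independent standard Gaussian $g_z$ for each cube center $z$.

Auxiliary parts are always mutually independent. Only the finite parts will be coupled.

**Step 2: The coupling.** Fix $(u,w)$, and let $X_i$ collect the finite parts of agent $i$, drawn independently. Define $V=(\hat u,b)$ as follows.

The vector $\hat u$ is the mean of all $N$ vectors $v$. To define $b:[100N^2]\to\{\pm1\}$, draw independent signs $e_{i,r}$ with mean $-w\delta/(1-\delta)$. If all labels are distinct, put $b(a_{i,r})=s_{i,r}e_{i,r}$. Fill all unassigned entries with independent uniform signs.

The quantity $\mathbb E\mathcal L_A(X,V)$ factorizes over $b$ and the $n$ coordinates of $\hat u$.

For one coordinate, the factor is the squared Hilbert–Schmidt norm of conditional expectation given $X_A$, acting on functions of that coordinate's sum. The normalized elementary symmetric polynomials in the $N$ standardized summands form an orthonormal basis of these functions. The factor is therefore

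$$\sum_{k=0}^{qR}\binom{qR}k\Big/\binom Nk\le\sum_{k\ge0}(q/M)^k\le e^{2q/M}.$$

The table $b$ is marginally uniform. Given $X_A$, its law is a mixture of the uniform law and a product law with $qR$ entries of bias at most $2\delta$. By convexity, its factor is at most $(1+4\delta^2)^{qR}$.

Fact 2 thus applies with $\log\Xi=2nq/M+4qR\delta^2$. It supplies a list $(\hat u_j,b_j)_{j\le K}$ and a coupling $\nu_{\mathbf V}$ satisfying Assumption 3, where

$$\log(KQ)\le Cq\ell\max\{1,d/M\}.\tag{7}$$

**Step 3: The operator.** Fix $u$, $w$ and the list. Let $j(z)$ be the first maximizer of the score $\langle z-u,\hat u_j-u\rangle$. Put $Y_j=w$ if $U=1$, and $Y_j=sb_j(a)$ otherwise. For a sign $Y$, define

$$\psi(z)=e^{-\|z-u\|^2/(2\delta^2)},\qquad F_Y(z)=F(z)+\big(Y|F(u)|-F(u)\big)\psi(z).$$

For $\theta=(x,y)\in\mathbb R^n\times\mathbb R$, let $z$ be the center of the cube containing $x$, and set

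$$G(\theta,o)=\Big(v,\ \operatorname{sign}\big(F_{Y_{j(z)}}(z)+g_z\big)\Big)-\theta.$$

Each $Y_j$ has mean $w\delta$, and the field $F-F(u)\psi$ is independent of $F(u)$. Given $z$, the mean of the sign is therefore

$$w\delta\,\mathbb E\big[\operatorname{sign}(F(z)+g_z)\operatorname{sign}F(u)\big]=w\delta\,\frac2\pi\arcsin\frac{\psi(z)}{\sqrt2}.$$

This function is $\frac12$-Lipschitz, and $z-x$ is uniform on a centered cube. Hence $\bar G(\theta)+\theta$ is $\frac12$-Lipschitz. The root is $(u,y^\star)$ with $\delta/4\le wy^\star\le\delta/2$, and Assumptions 1 and 2 hold.

**Step 4: A run with no signal.** Consider the planted experiment of Fact 2, in which the data and $V_J$ are generated together as in Step 2. For each sample, put $Y^\circ=w$ if $U=1$, and $Y^\circ=e_{i,r}$ otherwise. These signs are independent and uniform. Thus the fields $F^\circ=F_{Y^\circ}$ are independent copies of $F$. They are jointly independent of $u$, $w$, $J$, the vectors $v$, and $(V_j)_{j\ne J}$.

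Define the *null run* by answering each query with $F^\circ$ in place of $F_{Y_{j(z)}}$. Its output is independent of $w$. We show that, with probability at least $0.96$, the true operator agrees with every answer in this run.

Labels collide with probability at most $0.01$. Otherwise $Y_J=Y^\circ$ for every sample. Also, $\|\hat u_J-u\|^2$ has mean $2/(3N)$ and variance $\mathcal O(1/(nN^2))$. So, with probability at least $0.99$,

$$1/(2N)\le\|\hat u_J-u\|^2\le1/N.\tag{8}$$

*Far queries.* Suppose $\|z-u\|>\rho$. The answers can differ only if $|F^\circ(z)+g_z|\le2|F(u)|\psi(z)$. Here $\psi(z)\le1/(200QN)$, and $g_z$ is fresh when that cube of that sample is first queried. The expected maximum of $|F(u)|$ over the samples is at most $N$. All far queries together therefore cause a disagreement with probability at most $0.01$.

*Near queries.* Suppose $\|z-u\|\le\rho$. It suffices to show $j(z)=J$. Under (8), we have $\|z-\hat u_J\|\le2\rho$, and the score of $J$ is

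$$\|\hat u_J-u\|^2+\langle z-\hat u_J,\hat u_J-u\rangle.\tag{9}$$

Condition on the vectors $v$ and the null run. The coordinates of $u$ are then independent rescaled Beta variables whose parameters sum to $N+2$. A Beta($a_1,a_2$) variable is sub-Gaussian with variance proxy $1/(4(a_1+a_2+1))$ [15]. Thus $u$ has variance proxy at most $1/(nN)$ in every direction. Its mean, $N\hat u_J/(N+2)$, is within $2/N$ of $\hat u_J$.

Consequently, when $\|z-\hat u_J\|\le2\rho$, the inner product in (9) has conditional mean at least $-1/(8N)$. It falls below $-1/(4N)$ with probability at most $e^{-n/(512N\rho^2)}$. Outside this event, (8) makes the score of $J$ at least $1/(4N)$.

For $j\ne J$, the vector $\hat u_j$ is independent of $z$ given $u$. By Hoeffding's inequality, its score reaches $1/(4N)$ with probability at most $e^{-n/(32N\rho^2)}$.

The total failure probability for near queries is at most $QKe^{-n/(512N\rho^2)}$. Our parameters give $n/(N\rho^2)\ge(c/c_1)q\ell\max\{1,d/M\}$. By (7), the failure probability is at most $0.01$ for small $c_1$.

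**Step 5: Conclusion.** In the planted experiment, the last output coordinate satisfies $w\hat y\le0$ with probability at least $0.46$. Apply Fact 2 for each $(u,w)$, with $f$ the probability of this event over the auxiliary parts and the algorithm's randomness. Under $\nu_{\mathbf V}$, the event has average probability at least $0.22$. Some fixed instance therefore has MSE at least $\delta^2/80$. □

### Proof of Corollary 1

Theorem 2 gives the lower bound. Use Theorem 1(a) when $\beta\ge1$, and Theorem 1(b) otherwise, in which case $q=\mathcal O(\log^2N)$. This gives $\tilde{\mathcal O}((1+d/q)/N)$. For identical agents with $d>M$, use only $q$ agents and no dither. They are mutually independent, so (5) gives $\tilde{\mathcal O}(1/(qR))$. □

### Proof of Theorem 3

Set

$$k=\lceil\log d\rceil,\quad m=2k-1,\quad b=\Big\lfloor\frac{d-1}m\Big\rfloor,\quad\pi=\frac{128}b,\quad\delta=\frac1{4\sqrt{\pi N}}.$$

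**Step 1: The instances.** Draw $u_1,\dots,u_m\in\{\pm b^{-1/2}\}^b$ and a sign $w$, uniformly and independently. An observation is $o=(o_1,\dots,o_m,o')\sim\mathcal N(a,I)$, where

$$a=\delta\big(\sqrt b\,u_1,\dots,\sqrt b\,u_m,\ w\,u_1\otimes\cdots\otimes u_m\big).$$

Let $r=e^{-1/2}\sin(\delta)/\sqrt m\ge\delta/(2\sqrt m)$. For $\theta=(x_1,\dots,x_m,y)$, put $\Phi(x)=\bigotimes_l\Pi_{B(0,1)}(x_l/r)$ and

$$G(\theta,o)=\Big(\frac{\sin o_1}{\sqrt{mb}},\dots,\frac{\sin o_m}{\sqrt{mb}},\frac{\sin\langle o',\Phi(x)\rangle}{8m}\Big)-\theta.$$

Sines act coordinatewise, and $G$ equals $-\theta$ on unused coordinates. The first $m$ blocks of $\bar G(\theta)+\theta$ equal $ru_l$. The last equals

$$\frac1{8m}e^{-\|\Phi\|^2/2}\sin\big(\delta w\langle\otimes_lu_l,\Phi\rangle\big).$$

On the unit ball this is $\delta/(4m)$-Lipschitz in $\Phi$, and $\Phi$ is $\sqrt m/r$-Lipschitz in $x$. The composition is thus $\frac12$-Lipschitz. Assumptions 1 and 2 hold, and $wy^\star\ge\delta/(16m)$.

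**Step 2: An approximation of $a$ that hides $w$.** Draw masks $\Delta_l\in\{0,1\}^b$ with independent Bernoulli($\pi$) entries. With coordinatewise products, set

$$A_l=\frac{u_l\odot(1-\Delta_l)}{1-\pi},\qquad B_l=\frac{u_l\odot\Delta_l}\pi.$$

Let $\hat f(J)$, for $J\subseteq[m]$, be the Fourier coefficients of the majority function on $\{\pm1\}^m$. Keeping tensor factors in their original order, define

$$\mathcal S=\sum_J\hat f(J)\bigotimes_{l\in J}B_l\bigotimes_{l\notin J}A_l,\qquad Y=\delta\big(\sqrt bA_1,\dots,\sqrt bA_m,w\mathcal S\big).$$

Only odd $|J|$ contribute. Flipping $w$ and all masked coordinates of the $u_l$ therefore preserves both the prior and $Y$. Hence $Y$ is independent of $w$.

For a random vector $X$, write $[X]=\|\mathbb EXX^\top\|_{\rm op}^{1/2}$, conditionally on $(u,w)$. This seminorm is multiplicative on tensor products of independent vectors. Direct calculation gives $[A_l-u_l]\le\sqrt{2\pi/b}$ and $[B_l-A_l]\le1/8$.

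Substitute $B_l=A_l+(B_l-A_l)$ in $\mathcal S$. The term with differences in positions $I$ has coefficient $\sum_{J\supseteq I}\hat f(J)$. This is the discrete derivative of majority in directions $I$ at the all-ones point. It equals 1 for $I=\emptyset$, vanishes for $0<|I|<k$, and always has absolute value at most 1. For large $d$, it follows that

$$[\mathcal S-\otimes_lu_l]\le\big(1+\sqrt{2\pi/b}\big)^m-1+2^{m+1}8^{-k}\le2\sqrt\pi.$$

So $[Y-a]\le4\delta\sqrt\pi$, and $W=\sqrt N(Y-a)$ satisfies $\mathbb EWW^\top\preceq I$. Both its norm and its dimension are at most $d^{2m}\le M^{1/20}$.

**Step 3: The coupling.** For each $(u,w)$, draw $(X_i)$ from the law in Fact 3. Give agent $i$ the observations

$$o_{i,j}=a+X_i/\sqrt R+Z'_{i,j}-\frac1R\sum_{j'}Z'_{i,j'},$$

where the $Z'_{i,j}$ are fresh standard Gaussians. Each agent has I.I.D. $\mathcal N(a,I)$ observations, and the agents are pairwise independent.

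If $(X_i)$ instead had law $P_W$, every observation would equal $Y$ plus noise independent of $(u,w,Y)$. Any estimator would then have $w\hat y\le0$ with average probability at least $1/2$. By Fact 3, this probability is at least $1/24-1/M$ under the actual couplings. Some instance therefore has MSE at least $c\delta^2/m^2\ge c'd/(N\log^3d)$. □

## References

[1] F. Zhu, A. Mitra, and R. W. Heath Jr., "Distributed stochastic approximation with constant communication."

[2] S. Khodadadian, P. Sharma, G. Joshi, and S. T. Maguluri, "Federated reinforcement learning: Linear speedup under Markovian sampling," in *ICML*, 2022.

[3] P. Mangold et al., "SCAFFLSA: Taming heterogeneity in federated linear stochastic approximation and TD learning," in *NeurIPS*, 2024.

[4] F. Zhu, A. Mitra, and R. W. Heath, "Achieving tighter finite-time rates for heterogeneous federated stochastic approximation under Markovian sampling," arXiv:2504.11645, 2025.

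[5] C. Dwork et al., "Preserving statistical validity in adaptive data analysis," in *STOC*, 2015.

[6] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," in *AISTATS*, 2016.

[7] Y. Jin, I. Karmarkar, A. Sidford, and J. Wang, "Reusing samples in variance reduction," arXiv:2509.02526, 2025.

[8] D. M. Kane, J. Nelson, and D. P. Woodruff, "On the exact space complexity of sketching and streaming small norms," in *SODA*, 2010.

[9] E. Haramaty, C. H. Lee, and E. Viola, "Bounded independence plus noise fools products," *SIAM Journal on Computing*, 2018.

[10] M. A. Forbes and Z. Kelley, "Pseudorandom generators for read-once branching programs, in any order," in *FOCS*, 2018.

[11] A. D. Wyner, "The common information of two dependent random variables," *IEEE Transactions on Information Theory*, 1975.

[12] N. Alon, O. Goldreich, and Y. Mansour, "Almost $k$-wise independence versus $k$-wise independence," *Information Processing Letters*, 2003.

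[13] V. Feldman, "Generalization of ERM in stochastic convex optimization: The dimension strikes back," in *NeurIPS*, 2016.

[14] C. Stein, *Approximate Computation of Expectations*. IMS, 1986.

[15] O. Marchal and J. Arbel, "On the sub-Gaussianity of the Beta and Dirichlet distributions," *Electronic Communications in Probability*, 2017.
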